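# Bregman Resolvent Iterations at the Boundary of the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which Legendre functions on a finite dimensional space every bounded sequence of the Bregman proximal point method for convex minimization, with nonsummable step sizes, converges. For a self-concordant barrier, this holds if and only if the boundary of the domain contains no segment. We then consider Legendre functions which are continuous and strictly convex on their closed domain and differentiable along its open segments. If the domain is the square $K\times K$ of a convex cone, the property holds if and only if $K$ is polyhedral. If it is a cone of positive semidefinite matrices, the property holds if and only if their order is at most two. In particular, the proximal point method and mirror descent can both diverge for a $C^\infty$ convex objective with the Burg entropy in two variables and with the von Neumann entropy on $3\times3$ matrices. Nevertheless, every closed convex set with nonempty interior carries a Legendre function for which both methods converge whenever a minimizer exists. For mirror descent, relative smoothness of the objective is assumed throughout.

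**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 52A41, 90C22, 90C25.

**Key words and phrases.** Bregman distance, Burg entropy, conjugate resolvent, Legendre function, mirror descent, polyhedral cone, proximal point method, self-concordant barrier, von Neumann entropy.

## 1 Introduction

Iterative methods based on Bregman distances have been used in Convex Optimization since the work of Bregman [6]. One reason is that the Legendre function $f$ which generates the distance can absorb a constraint set $C$, so that the iterates stay in the interior of $C$ without being projected. The two basic methods of this kind are the Bregman proximal point method [7, 8, 12] and mirror descent [2]. If the problem has a solution in the interior of $C$, then the convergence of bounded iterates follows from Bregman monotonicity [4]. When the constraint is binding, however, all the solutions lie on the boundary.

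The same distinction appears in operator theory. Martín-Márquez, Reich and Sabach [16] showed that the conjugate resolvent, which performs a proximal step in the dual variable, is right Bregman firmly nonexpansive. Under suitable assumptions on $f$, they also showed that its fixed point set is a sunny right quasi-Bregman nonexpansive retract. Its fixed points correspond to the interior solutions only. Thus the boundary case concerns the orbits of an operator without fixed points.

The classical convergence theorems cover this case by assuming that $f$ is a *Bregman function*. Pauwels [19] proved that a Legendre function which is continuous on a compact domain is a Bregman function exactly when it is strictly convex there and the domain is a polytope. The classical assumptions therefore leave out curved domains, and they also leave out barriers. For the Burg entropy and the von Neumann entropy, the general results [1, 2, 11] give convergence of the objective values and optimality of the cluster points, but not convergence of the iterates. See [9, 10] for recent work on iterate convergence under further hypotheses.

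In the negative direction, Bolte and Pauwels [5] constructed a special Legendre function on a square for which mirror descent with a linear objective diverges. Related examples for central paths appear in [13]. We know of no earlier example of divergence for either of the two entropies just mentioned.

In the present paper we settle the question for barriers, and for functions which are regular up to the boundary (Definition 2.1) on the usual domains of conic optimization. In both classes the answer depends on the domain alone.

- With a barrier, all bounded sequences converge if and only if the boundary of $C$ contains no segment (Corollary 4.2).
- With a boundary regular function on a product of half-lines, Lorentz cones and semidefinite cones of order at least three, they all converge if and only if there is no semidefinite factor and at most one Lorentz factor (Corollary 5.3).
- With a boundary regular function on the square of an arbitrary closed convex cone with nonempty interior, they all converge if and only if the cone is polyhedral (Corollary 5.3).

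By the last result, the classical theorem cannot be extended from polyhedral cones to any larger class of cones which is closed under products. In each negative case, the proximal method diverges for any prescribed nonsummable step sizes and a suitable $C^\infty$ convex objective. So does mirror descent, provided the steps are bounded, $C$ contains no line and $f$ is strongly convex on bounded sets.

The material is arranged in the following way. Section 2 collects the facts we need about Legendre functions and the two methods. In Section 3 we develop a way of steering an orbit by adding small terms to the objective. Sections 4 and 5 treat barriers and boundary regular functions, respectively. In Section 6 we show that convergence can be restored on every domain by a suitable choice of the Legendre function (Theorem 6.2). Section 7 contains examples.

## 2 Preliminaries

Throughout, $X$ is a Euclidean space of dimension $n$ with norm $|\cdot|$. The first subsection concerns Legendre functions and the second one concerns the iterations.

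### 2.1 Legendre functions

Let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and put
$$U:=\operatorname{int}\operatorname{dom}f,\qquad C:=\overline U.$$
We always assume that $f$ is *Legendre*. This means that $U\ne\emptyset$, that $f$ is differentiable and strictly convex on $U$, and that $|\nabla f(x)|\to\infty$ as $x\in U$ tends to any point of $\partial C$. For $x\in U$ and $z\in X$, set
$$\ell_x(z):=f(x)+\langle\nabla f(x),z-x\rangle,\qquad D_f(z,x):=f(z)-\ell_x(z).$$
Unlike the Bregman distance $D_f(z,x)$, the number $\ell_x(z)$ is finite even when $f(z)=+\infty$. The three point identity takes the form
$$\ell_y(z)-\ell_x(z)=D_f(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle. \tag{1}$$

Let $w\in U$. Then $D_f(w,x)=f(w)+f^*(\nabla f(x))-\langle\nabla f(x),w\rangle$, and $f^*-\langle\cdot,w\rangle$ has compact sublevel sets [20, Corollary 14.2.2]. Hence $\nabla f$ is bounded on each sublevel set of $D_f(w,\cdot)$. If $f$ is *cofinite*, that is, $\operatorname{dom}f^*=X$, then $\nabla f$ is a homeomorphism of $U$ onto $X$ [20, Theorem 26.5]. In that case these sublevel sets are compact subsets of $U$.

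**Definition 2.1** (Two classes of Legendre functions)**.** We say that $f$ is:

(i) a *barrier* if $\operatorname{dom}f=U$ and $\sup\{\langle\nabla f(x),y-x\rangle:x\in U,\ y\in C\}<\infty$;

(ii) *boundary regular* if it is finite, continuous and strictly convex on $C$, and its restriction to each open segment contained in $C$ is differentiable.

Every nondegenerate self-concordant barrier satisfies (i); see [18, Proposition 2.3.2].

**Lemma 2.2.** *Let $z\in U$, or let $z\in C$ and let $f$ be boundary regular.*

(i) *If $D_f(z,x_k)\to0$, then $x_k\to z$.*

(ii) *If $w\in U$, then $D_f(z,z+t(w-z))\to0$ as $t\downarrow0$.*

*Proof.* Fix a small $\rho>0$. If $|x-z|\ge\rho$, take $y\in[z,x]$ with $|y-z|=\rho$. The function $D_f(\cdot,x)$ is convex and nonnegative, and it vanishes at $x$. Therefore
$$f(z)+f(y)-2f\left(\tfrac{z+y}2\right)\le D_f(z,x)+D_f(y,x)\le2D_f(z,x).$$
The left-hand side has a positive minimum over $\{y\in C:|y-z|=\rho\}$. This proves (i).

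Next, $\psi(t):=f(z+t(w-z))$ is convex and continuous on $[0,1]$. The distance in (ii) equals $\psi(0)-\psi(t)+t\psi'(t)$, which is at most $\psi(0)-2\psi(t)+\psi(2t)$ for $t\le1/2$. This tends to zero. $\square$

### 2.2 Proximal and mirror sequences

A *step sequence* is a sequence of positive numbers $\lambda_k$ with $\sum_k\lambda_k=\infty$. An *objective* is a proper, lower semicontinuous and convex function $g$ with $U\cap\operatorname{dom}g\neq\emptyset$. By a *minimizer* we always mean a minimizer of $g$ over $C$.

A sequence $\{x_k\}\subset U$ is a *proximal sequence* if
$$\nabla f(x_k)-\nabla f(x_{k+1})\in\lambda_k\partial g(x_{k+1}). \tag{P}$$
Equivalently, $\nabla f(x_{k+1})$ is the image of $\nabla f(x_k)$ under the conjugate resolvent $(I+\lambda_k\partial g\circ\nabla f^*)^{-1}$ of [16]. It is a *mirror sequence* if $g:X\to\mathbb R$ is differentiable, every $f-\lambda_kg$ is convex on $U$, and
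$$\nabla f(x_k)-\nabla f(x_{k+1})=\lambda_k\nabla g(x_k). \tag{M}$$

The next proposition is standard (*cf.* [2, 8]). We include its proof because we need minimizers at which $f$ is infinite.

**Proposition 2.3** (Basic properties)**.** *Let $\{x_k\}$ be a proximal or a mirror sequence.*

(i) *The sequence $\{g(x_k)\}$ is nonincreasing, and each cluster point of $\{x_k\}$ is a minimizer.*

(ii) *If $z$ is a minimizer, then $\{\ell_{x_k}(z)\}$ is nondecreasing.*

(iii) *If $\{x_k\}$ is bounded and some minimizer lies in $U$, then $\{x_k\}$ converges to a minimizer in $U$.*

*Proof.* We claim that, for every $z\in X$,
$$\ell_{x_{k+1}}(z)-\ell_{x_k}(z)\ge\lambda_k\big(g(x_{k+1})-g(z)\big). \tag{2}$$
For (P), this follows from (1) and the subgradient inequality. For (M), use in addition the inequality
$$D_f(x_{k+1},x_k)\ge\lambda_k\big(g(x_{k+1})-g(x_k)-\langle\nabla g(x_k),x_{k+1}-x_k\rangle\big).$$

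Inequality (2) gives (ii). With $z=x_k$, it shows that $\{g(x_k)\}$ is nonincreasing. Summing it for $z\in U\cap\operatorname{dom}g$, we get
$$(\lambda_0+\dots+\lambda_{k-1})\big(g(x_k)-g(z)\big)\le D_f(z,x_0).$$
Hence $g(x_k)\to\inf_Ug=\inf_Cg$, and (i) follows.

If $w\in U$ is a minimizer, then $\{D_f(w,x_k)\}$ is bounded, and so is $\{\nabla f(x_k)\}$. Thus any cluster point $p$ lies in $U$. The nonincreasing sequence $\{D_f(p,x_k)\}$ has a subsequence which tends to zero. Now Lemma 2.2(i) yields (iii). $\square$

**Definition 2.4** (Convergence and divergence properties)**.** The function $f$ has the *convergence property* if every bounded proximal or mirror sequence converges, whatever the objective and the step sequence. It has the *divergence property* if the following two statements hold.

(a) For every step sequence, there are a convex $g\in C^\infty(X)$ with a nonempty compact set of minimizers, and a bounded proximal sequence for $g$ which does not converge.

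(b) The same is true for mirror sequences, provided that the step sequence is bounded, $C$ contains no line, and $f$ is strongly convex on bounded convex subsets of $U$.

## 3 Steering an orbit

Our objectives are sums of terms, each of which penalizes the violation of one affine inequality. Such a term moves the dual iterate along a straight line, as does the sunny right Bregman projection in [16, Section 6.2.1]. The idea of replacing a rotation by many small projections, at a negligible total cost, is familiar from Hundal's example [14].

In this section, up to Proposition 3.4, we fix one of the methods (P) and (M), a step sequence, and a point $x_0\in U$. We assume that $f$ is cofinite. In the case of (M), we also assume that $f$ is strongly convex and that the steps are bounded.

Fix a convex $\varphi\in C^\infty(\mathbb R)$ such that $\varphi=0$ on $(-\infty,0]$, $\varphi'>0$ on $(0,\infty)$, and $\varphi'=1$ on $[1,\infty)$. A *wall* is an affine function $a$ on $X$. A point $x$ *violates* $a$ if $a(x)>0$. For finitely or countably many walls $a_j$ and weights $\varepsilon_j>0$, write
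$$g=\sum_j\varepsilon_j\,\varphi\circ a_j,\qquad \|g\|_m:=\sum_j\varepsilon_j\big(1+|a_j(0)|+|\nabla a_j|\big)^m.$$
The list of terms is regarded as part of $g$. Fix $s_0\in(0,1]$. In the case of (M), take it so small that $\|g\|_2<s_0$ implies the convexity of every $f-\lambda_kg$.

If $\|g\|_2<s_0$, then $f$ and $f+\lambda_kg$ are cofinite Legendre functions. Hence the method defines a unique *orbit* $\{x_k(g)\}$ which starts at $x_0$. It satisfies
$$\nabla f(x_k)-\nabla f(x_{k+1})=\sum_j\mu_{jk}\nabla a_j,\qquad \mu_{jk}:=\lambda_k\varepsilon_j\varphi'(a_j(\hat x_k)), \tag{3}$$
where $\hat x_k=x_{k+1}$ for (P) and $\hat x_k=x_k$ for (M). The multipliers $\mu_{jk}$ are nonnegative and $\sum_j\mu_{jk}\le\lambda_k$. Moreover, $\mu_{jk}=0$ unless $\hat x_k$ violates $a_j$.

A *penalty* is a finite sum $g$ with $\|g\|_2<s_0$ whose zero set $Z(g)$ meets $U$. An *extension* $g'$ of $g$ is obtained by adding terms. We say that an extension can be chosen *arbitrarily small* if $\|g'-g\|_m<\eta$ can be arranged for any prescribed $m$ and $\eta>0$.

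**Lemma 3.1.** (i) *For each $k$, we have $x_k(g')\to x_k(g)$ as $\sup_X|\nabla g'-\nabla g|\to0$.*

(ii) *The orbit of a penalty $g$ converges to a point $\bar x(g)\in Z(g)\cap U$. For each $w\in Z(g)\cap U$, it stays in the compact set $\{x\in U:D_f(w,x)\le D_f(w,x_0)\}$.*

*Proof.* We prove (i) by induction on $k$. For (M), use the continuity of $\nabla f$, $\nabla g$ and $\nabla f^*$. For (P), write $x'_k=x_k(g')$ and note that
$$x'_{k+1}=(\nabla f+\lambda_k\nabla g)^{-1}\big(\nabla f(x_k')-\lambda_k(\nabla g'-\nabla g)(x'_{k+1})\big).$$
The inverse mapping here is continuous. Part (ii) follows from Proposition 2.3(ii) and (iii). $\square$

By Proposition 2.3(ii), the number $\ell_{x_k}(z)$ can only increase at a minimizer $z$. We now show that turning a wall about $z$ increases it as little as we please, unless the orbit runs into a wall which misses $z$.

**Proposition 3.2** (Turning a wall)**.** *Let $g$ be a penalty and let $z\in Z(g)\cap C$. Let $\beta$ and $\Gamma$ be affine functions which vanish at $z$, with $\Gamma>0$ on $U$. Suppose that $t_0\Gamma-\beta$ is a wall of $g$, that $T>t_0$, and that some $w\in Z(g)\cap U$ satisfies $\beta(w)>T\Gamma(w)$.*

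*Then, for any $N\in\mathbb N$ and $\eta>0$, there is a penalty $g'$ which is an arbitrarily small extension of $g$ by walls $t\Gamma-\beta$ with $t_0<t\le T$, and which has at least one of the following properties.*

(a) *Some $x_k(g')$ with $k\ge N$ violates a wall $a$ of $g$ for which $a(z)<0$.*

(b) *The function $T\Gamma-\beta$ is a wall of $g'$, and $\ell_{\bar x(g')}(z)<\ell_{\bar x(g)}(z)+\eta$.*

*Proof.* The point $w$ belongs to the zero set of every extension of this kind. By Lemma 3.1(ii), all the orbits in question lie in one compact set $Q\subset U$. For a large integer $J$, put
$$\delta:=\frac{T-t_0}J,\qquad t_i:=t_0+i\delta,\qquad \theta:=\frac{\delta\max_Q\Gamma}{\beta(w)-T\Gamma(w)}.$$
The gradient $\nabla f$ is uniformly continuous on the convex hull of $Q\cup\{w\}$. Therefore $D_f(x+\theta(w-x),x)=o(\theta)$, uniformly in $x\in Q$. Fix $J$ so large that $\theta\le1$ and
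$$D_f(x+\theta(w-x),x)<\eta/J\qquad\forall x\in Q. \tag{4}$$

Starting from $g_0=g$, we define $g_i:=g_{i-1}+\varepsilon\,\varphi\circ(t_i\Gamma-\beta)$, with a weight $\varepsilon$ chosen as follows. Let $x:=\bar x(g_{i-1})$ and $y:=x+\theta(w-x)$. Then $y\in Z(g_{i-1})$ and
$$(t_i\Gamma-\beta)(y)\le\delta\,\Gamma(x)-\theta\big(\beta(w)-T\Gamma(w)\big)\le0.$$
Hence $y\in Z(g_i)$. First choose a large $k_0\ge N$, and then a small $\varepsilon$. By Lemma 3.1, the point $u:=x_{k_0}(g_i)$ is then as close to $x$ as we wish. In view of (4), we can therefore arrange that
$$\ell_u(z)+D_f(y,u)<\ell_x(z)+\eta/J. \tag{5}$$

If (a) holds for $g_i$, we stop. Otherwise, from time $k_0$ on, only walls with $a(z)=0$ have nonzero multipliers in (3). These walls satisfy $\langle\nabla a,z-y\rangle=-a(y)\ge0$. Summing (3) and passing to the limit $x':=\bar x(g_i)$, we obtain
$$\langle\nabla f(x')-\nabla f(u),z-y\rangle\le0.$$
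Consequently,
$$\ell_{x'}(z)-\ell_u(z)\le\ell_{x'}(y)-\ell_u(y)\le D_f(y,u).$$
By (5), $\ell_{x'}(z)<\ell_x(z)+\eta/J$. If we never stop, then $g'=g_J$ satisfies (b). At each stage, the weight $\varepsilon$ can be taken as small as desired. $\square$

**Proposition 3.3** (Visiting a sequence of sets)**.** *Let $\mathcal A$ be a family of penalties, and let $O_1,O_2,\ldots$ be open subsets of $U$. Suppose that, for all $g\in\mathcal A$, $m$ and $N$, there is an arbitrarily small extension $g'\in\mathcal A$ of $g$ such that $x_k(g')\in O_m$ for some $k\ge N$.*

*Then, for each $g_0\in\mathcal A$ and $\eta>0$, there is a convex $C^\infty$ extension $g_\infty$ of $g_0$ such that $\|g_\infty-g_0\|_2<\eta$, $\|g_\infty\|_2<s_0$, and*
$$x_{k_m}(g_\infty)\in O_m\quad\text{for all }m\text{ and some }k_1<k_2<\cdots.$$
*Its orbit is a termwise limit of orbits of members of $\mathcal A$.*

*Proof.* Put $\eta_0:=\min\{\eta,s_0-\|g_0\|_2\}$ and $k_0:=0$. Inductively, choose an extension $g_m\in\mathcal A$ of $g_{m-1}$ and an index $k_m>k_{m-1}$ such that
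$$\|g_m-g_{m-1}\|_{m+1}<\eta_{m-1}/2,\qquad x_{k_m}(g_m)\in O_m.$$
By Lemma 3.1(i), there is a positive $\eta_m<\eta_{m-1}/2$ such that the last inclusion persists for every extension $g$ of $g_m$ with $\|g-g_m\|_1<\eta_m$.

Let $g_\infty$ be the sum of all the terms. Then $\|g_\infty-g_m\|_{m+2}<\eta_m$ for every $m$. Thus the series converges locally uniformly together with all its derivatives, and the assertions follow. $\square$

We now return to an arbitrary Legendre function $f$. Given a closed ball $B$ with center $z$ and radius $\rho$, put
$$f_B(x):=f(x)+\big(\max\{|x-z|^2-\rho^2,0\}\big)^2.$$
This is a cofinite Legendre function, and $\nabla f_B=\nabla f$ on $B\cap U$. It is strongly convex if $f$ is strongly convex on bounded sets, and it is boundary regular if $f$ is.

**Proposition 3.4** (Localization)**.** *Suppose that there is a ball $B$ with the following property. For each method and step sequence covered by Definition 2.4, and for each sufficiently small $s_0$, some $C^\infty$ sum $g$ with $\|g\|_2<s_0$ has an orbit with respect to $f_B$ which stays in $B$ and does not converge. Then $f$ has the divergence property.*

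*Proof.* For (P), the orbit is a proximal sequence for $f$ and the coercive objective $g+\varphi(|\cdot-z|^2-\rho^2)$.

For (M), the set $C$ contains no line. Hence there is an affine function $G$ such that $G\le0$ on $B$ and $G-2|\cdot|$ is bounded from below on $C$. Put
$$\tilde g:=g+s_0\,\varphi(G-g/s_0).$$
The function $(u,v)\mapsto u+\varphi(v-u)$ is convex and nondecreasing in each variable, so $\tilde g$ is convex. On $B$ we have $\nabla\tilde g=\nabla g$.

Since $0\le g\le s_0(1+|\cdot|)$, there is a ball, independent of $s_0$, outside which $\tilde g$ coincides on $C$ with $s_0G$ plus a constant. In particular, $\tilde g$ is coercive on $C$. Finally, $\nabla^2\tilde g=O(s_0)$ uniformly on $X$. For small $s_0$, every $f-\lambda_k\tilde g$ is therefore locally convex, and hence convex, on $U$. Thus the orbit is a mirror sequence for $f$ and $\tilde g$. $\square$

## 4 Barriers

We begin with a condition which involves only one planar section of the domain.

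**Theorem 4.1** (Divergence near a segment on which $f$ is infinite)**.** *Suppose that $f=+\infty$ on a segment $[p-v,p+v]\subset C$, where $v\neq0$. Let $\Pi$ be the plane through this segment and a point $e\in U$. Suppose that, for some $\nu>0$,*
$$|\langle\nabla f(x),v\rangle|\le\nu f(x) \tag{6}$$
*for all $x\in U\cap\Pi$ near $p$. Then $f$ has the divergence property. Moreover, the initial point $x_0\in U$ can be prescribed.*

*Proof.* After shortening $v$, we may assume that $\nu\le1/4$ and that (6) holds near the whole segment. Put $z_\pm:=p\pm v$.

The segment lies in a supporting hyperplane of $C$. Hence there is an affine function $y$ which is positive on $U$, vanishes on the segment, and satisfies $y(e)=1$. Choose also an affine function $s$ with $s(z_\pm)=\pm1$ and $s(e)=0$. On $\Pi$ we then have $x=p+s(x)v+y(x)(e-p)$.

Let $x\in U\cap\Pi$ with $|s(x)|\le1$, and let $y(x)\to0$. Then $f(x)\to\infty$ by lower semicontinuity. The inequality $\ell_x(e)\le f(e)$ and (6) give
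$$(1-y(x))\langle\nabla f(x),e-p\rangle\le f(e)-\tfrac34f(x).$$
So $\langle\nabla f(x),e-p\rangle\le0$ when $y(x)$ is small. Using (6) again, we find that
$$\ell_x(z_\pm)\ge\tfrac12f(x)\to\infty. \tag{7}$$

Write $\Pi$ as the common zero set of affine functions $c_1,\dots,c_{n-2}$. We use the walls $\pm c_j$, together with the two families
$$a^-_t:=ty-(1+s),\qquad a^+_t:=ty-(1-s),\qquad t\ge1.$$
The walls $a_t^-$ vanish at $z_-$ and are negative at $z_+$; for $a_t^+$ the roles are reversed. Any finite collection of these walls is satisfied by $p+\theta(e-p)\in U$ for small $\theta>0$, and the walls $a_t^\pm$ are satisfied strictly.

Let $\hat g$ be the sum, with unit weights, associated with $\pm c_j$ and $a_1^\pm$. Its zero set in $C$ is nonempty and lies in a triangle, so its sublevel sets in $C$ are bounded. Choose a ball $B$ which contains $\{x\in C:\hat g(x)\le\hat g(x_0)+1\}$ in its interior, and replace $f$ by $f_B$. This does not affect (7). Let $g_0:=\varepsilon_0\hat g$ be a penalty, and let $\mathcal A$ consist of the penalties which extend $g_0$ by walls $a_t^\pm$.

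Given $g\in\mathcal A$, we now produce a late iterate with $s>1/3$. Let $t'$ be the largest parameter of a wall $a_t^+$ of $g$. Add the wall $a^-_{3t'}$ with a small weight $\varepsilon$, and call the result $g_1$. For large $N$ we have $g_1(x_N(g_1))<\varepsilon\varphi(1/2)$. The same inequality holds for every sufficiently small extension $g'$ of $g_1$. Since the objective values do not increase, it follows that
$$3t'y-(1+s)<\tfrac12\quad\text{at }x_k(g')\text{ for all }k\ge N. \tag{8}$$

Apply Proposition 3.2 to $g_1$, with $z=z_-$, $\Gamma=y$, $\beta=1+s$ and $\eta=1$. In case (b), the limit $\bar x(g')$ lies in $\Pi$ and satisfies $|s|\le1$ and $y\le2/T$. By (7), this case is impossible when $T$ is large.

Hence some $x_k(g')$ with $k\ge N$ violates a wall $a_t^+$. At this point $t'y>1-s$. Together with (8), this gives $3(1-s)<\frac32+s$, and so $s>1/3$. By symmetry, we can also produce a late iterate with $s<-1/3$.

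Proposition 3.3 now yields a sum $g_\infty$ whose orbit visits each of the sets $\{s>1/3\}$ and $\{s<-1/3\}$ infinitely often. We may arrange that $g_\infty(x_0)\le g_0(x_0)+\varepsilon_0$. Then
$$\varepsilon_0\hat g(x_k)\le g_\infty(x_k)\le\varepsilon_0(\hat g(x_0)+1),$$
so the orbit stays in $B$. Proposition 3.4 completes the proof. $\square$

**Corollary 4.2** (Classification of barriers)**.** *If $\partial C$ contains no nondegenerate segment, then $f$ has the convergence property. If $\partial C$ contains such a segment and $f$ is a barrier, then $f$ has the divergence property.*

*Proof.* In the first case, either the convex set of minimizers meets $U$ or it has at most one point. Proposition 2.3 covers both possibilities.

In the second case, let $[p-v,p+v]\subset\partial C$ and $e\in U$. For $x\in U\cap\Pi$ near $p$, the points $x\pm v/2$ lie in the triangle with vertices $p\pm v$ and $e$. Hence $\langle\nabla f(x),v\rangle$ is bounded there, while $f(x)\to\infty$ as $x\to p$. Thus (6) holds. $\square$

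## 5 Boundary regular functions

By a *Lorentz cone* we mean a set $\{y\in\mathbb R^{1+m}:y_0\ge|(y_1,\dots,y_m)|\}$ with $m\ge2$. The cones of real and of complex positive semidefinite matrices of order two are linearly isomorphic to Lorentz cones.

We first show that one such factor is harmless. The case where it is absent is classical (see [8, 19]).

**Theorem 5.1** (Convergence with one Lorentz factor)**.** *Let $C$ be a polyhedron, a Lorentz cone $K$, or the product of a polyhedron and a Lorentz cone $K$. If $f$ is finite, continuous and strictly convex on $C$, then it has the convergence property.*

*Proof.* Suppose that a proximal or mirror sequence has two distinct cluster points $p$ and $q$. By Proposition 2.3, the limits $d_p:=\lim D_f(p,x_k)$ and $d_q:=\lim D_f(q,x_k)$ exist. Pass to a subsequence which tends to $p$. For $\theta\ge0$, put
$$y_k:=\tfrac12\big((1+\theta)x_k+q-\theta p\big)\longrightarrow\tfrac12(p+q).$$
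Call $\theta$ *admissible* if $y_k\in C$ for all large $k$. Since $\ell_{x_k}$ is affine,
$$2\ell_{x_k}(y_k)\longrightarrow f(p)+f(q)-d_q+\theta d_p.$$
For admissible $\theta$, the inequality $\ell_{x_k}(y_k)\le f(y_k)$, together with continuity and strict convexity, yields
$$\theta d_p<d_q. \tag{9}$$
The value $\theta=0$ is admissible, so $d_q>0$. By symmetry, $d_p>0$.

Let $c\ge0$ be one of the finitely many affine inequalities which define the polyhedron. If $c(p)=0$, then $c(y_k)\ge0$. If $c(p)>0$, then $c(y_k)$ has a positive limit. Hence only the Lorentz factor can restrict $\theta$. If this factor is absent, then (9) holds for all $\theta$, which is impossible.

Otherwise, let $p_K$ and $q_K$ be the components of $p$ and $q$ in $K$. If $p_K=0$ or $p_K+q_K\in\operatorname{int}K$, then again every $\theta$ is admissible. By symmetry, $q_K=0$ is impossible too.

In the remaining case, $p_K$ and $q_K$ lie on the same boundary ray, say $q_K=\theta p_K$ with $\theta>0$. This $\theta$ is admissible, so $\theta d_p<d_q$. Interchanging $p$ and $q$, we get $\theta^{-1}d_q<d_p$. This contradiction completes the proof. $\square$

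The next theorem is our main negative result. Its proof keeps the orbit at a positive Bregman distance from the minimizers while the orbit approaches them in norm. This remaining distance can be carried by either of two directions in which the boundary is curved, and we move it back and forth between them.

Below, $C'$ denotes an arbitrary closed convex set with nonempty interior. This factor may be absent.

**Theorem 5.2** (Divergence with two curved directions)**.** *Let $f$ be boundary regular. Then $f$ has the divergence property in each of the following cases.*

(I) *$C=M\times C'$, where $M$ is the cone of positive semidefinite real symmetric or complex Hermitian matrices of order at least three; or $C$ is the set of matrices in such a cone which have trace one, considered in its affine hull.*

(II) *$C=K_1\times K_2\times C'$, where either $K_1=K_2$ is a closed convex cone which is not polyhedral, or $K_1$ and $K_2$ are Lorentz cones.*

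*Proof.* The assertion does not depend on the inner product. We may therefore assume that the products are orthogonal, and that matrices and Lorentz cones carry their standard inner products. We divide the proof into five steps.

*Step 1: The geometric data.* We choose $z\in\partial C$ and affine functions $\beta_i,\gamma_i$, $i=1,2$, which vanish at $z$ and have the following properties.

(W1) We have $\gamma_i>0$ on $U$. If $x\in C$ and $\gamma_i(x)=0$, then $\beta_i(x)\le0$.

(W2) For every $T>0$ there is $w\in U$ such that $\beta_i(w)>T(\gamma_1+\gamma_2)(w)$ for $i=1,2$.

The component of $z$ in $C'$, if there is one, is taken in $\operatorname{int}C'$.

In case (I), put $\beta_i(x):=\operatorname{Re}x_{i3}$ and $\gamma_1(x)=\gamma_2(x)=\gamma(x):=x_{33}$. Take $z$ in the relative interior of the face $F:=C\cap\{\gamma=0\}$. Property (W1) is clear. For (W2), take $u=(1,1,\theta,0,\dots,0)$ with small $\theta>0$, normalize $uu^{\mathsf T}$ to have trace one, and perturb it into the interior.

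In case (II), the components of $z$ in $K_1$ and $K_2$ are zero, and $\beta_i,\gamma_i$ are linear functions of the $i$-th component. For Lorentz cones, take $\beta_i(y)=y_2$ and $\gamma_i(y)=y_0-y_1$.

When $K_1=K_2=K$, we use Mirkil's theorem [17]: a closed convex cone in a finite dimensional space is polyhedral if all its linear images in $\mathbb R^2$ are closed. Thus some planar image of $K$ omits a boundary ray of its closure. Choose linear coordinates $(\beta,\gamma)$ in which this image lies in $\{\gamma\ge0\}$ and the omitted ray is $\{\gamma=0,\ \beta>0\}$. Use the same pair of functions on both factors.

In both situations of case (II), the pair $(\beta_i,\gamma_i)$ maps $\{y\in K_i:|y|\le1\}$ onto a set $\Omega\subset\mathbb R^2$ which does not depend on $i$. This set contains points $(u,v)$ with $v>0$ and $u/v$ arbitrarily large. Properties (W1) and (W2) follow.

*Step 2: The family of penalties.* Let $B$ be the closed unit ball about $z$, and replace $f$ by $f_B$. Fix $\rho\in(0,1]$. In case (I), take it so small that the points of $F$ within distance $\rho$ of $z$ lie in the relative interior of $F$.

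By (W2) and Lemma 2.2, there is $x_0\in U$ such that $\beta_i(x_0)>0$ for $i=1,2$, and
$$D_f(z,x)\le D_f(z,x_0)\ \Longrightarrow\ |x-z|\le\rho. \tag{10}$$
Put
$$h:=D_f(\cdot,x_0),\qquad r:=\min_{B\cap\partial C}h>0,\qquad A:=\max_{B\cap C}h,\qquad c:=\frac r5,\qquad R:=\frac{4A}c,$$
and define
$$\Gamma_1:=R\gamma_1+\gamma_2,\qquad\Gamma_2:=\gamma_1+R\gamma_2.$$
A *wall of type $i$* is a function $t\Gamma_i-\beta_i$ with a parameter $t>0$. Let $\mathcal A$ be the family of penalties which consist of such walls, contain walls of both types, and satisfy
$$\ell_{\bar x(g)}(z)<\ell_{x_0}(z)+r/2.$$
This family is not empty, because $x_0$ satisfies the walls with small parameters, and then the orbit is constant. All the walls vanish at $z$. Hence, by Proposition 2.3(ii) and (10), all the orbits stay within distance $\rho$ of $z$.

Let $x$ be an iterate of some $g\in\mathcal A$. Let $b_i$ be the sum of the multipliers in (3) which belong to walls of type $i$, over the steps leading to $x$. Let $\sigma_i$ be the same sum with each multiplier weighted by the parameter of its wall. Set
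$$\tau_1:=R\sigma_1+\sigma_2,\qquad\tau_2:=\sigma_1+R\sigma_2,\qquad L:=\sum_{i=1}^2(b_i\beta_i-\tau_i\gamma_i).$$
By (3), $\ell_x=\ell_{x_0}+\kappa+L$, where $\kappa:=\ell_x(z)-\ell_{x_0}(z)\in[0,r/2]$. Therefore
$$L\le h-\kappa\ \text{ on }C,\qquad L(x)=h(x)-\kappa\ge-r/2. \tag{11}$$
If $C$ consists of the matrices of trace one, we extend $h-\kappa$ to the whole cone by positive homogeneity. Since $L$ is linear in the matrix, (11) then holds on that cone.

Define
$$e_i(x):=b_i\beta_i(x)\ \text{ in case (I)},\qquad e_i(x):=b_i\beta_i(x)-\tau_i\gamma_i(x)\ \text{ in case (II)}.$$
The gradients of $\beta_1,\beta_2,\gamma$ are linearly independent in case (I), and so are those of $\beta_1,\beta_2,\gamma_1,\gamma_2$ in case (II). Hence the coefficients which appear in $e_i$ are fixed linear functions of $\nabla f(x)-\nabla f(x_0)$. We may thus regard $e_1$ and $e_2$ as continuous functions on $U$ which do not depend on $g$. At every iterate,
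$$e_i(x)\le b_i\beta_i(x),\qquad e_1(x)+e_2(x)\ge L(x). \tag{12}$$

*Step 3: A bound at points which violate a wall.* We claim that for every $t>0$ there is a number $B_t$ with the following property. If the walls of type 2 of $g\in\mathcal A$ have parameters at most $t$, and an iterate $x$ of $g$ satisfies
$$e_2(x)\ge c\quad\text{and}\quad\beta_2(x)<t\,\Gamma_2(x), \tag{13}$$
then $b_2\le B_t$.

Suppose not, and consider a sequence of such penalties and iterates along which $b_2\to\infty$. Evaluating (11) at the point $w$ in (W2), we obtain
$$T(b_1+b_2)\le\tau_1+\tau_2+\frac{h(w)}{(\gamma_1+\gamma_2)(w)}.$$
Here $T$ is arbitrary, and $R^{-1}\le\tau_1/\tau_2\le R$. Hence $q_i:=b_i/\tau_i\to0$ for $i=1,2$.

In case (I), let $x'$ be obtained from $x$ by multiplying its third row, and then its third column, by $1/2$. Then
$$(\tau_1+\tau_2)\gamma(x)=4L(x')-2L(x),$$
which is bounded from above by (11). Therefore
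$$c\le b_2\beta_2(x)\le t(R+1)\,q_2\,\tau_2\gamma(x)\longrightarrow0,$$
a contradiction.

In case (II), we have $\sigma_2\le tb_2=o(\tau_2)$, and so $\tau_1/\tau_2\to R$. Write $(u_i,v_i):=(\beta_i(x),\gamma_i(x))\in\Omega$. Evaluating (11) at points which differ from $z$ in only one cone component, we see that
$$b_iu-\tau_iv\le A\qquad\forall(u,v)\in\Omega,\ i=1,2.$$
In particular, $e_1(x)=L(x)-e_2(x)\ge-2A$. Consequently,
$$q_2u_2-v_2\ge\frac c{\tau_2},\qquad q_1u_2-v_2\le\frac A{\tau_1},\qquad q_2u_1-v_1\le\frac A{\tau_2},\qquad q_1u_1-v_1\ge-\frac{2A}{\tau_1}. \tag{14}$$

The first inequality shows that $u_2>0$, $v_2\le q_2u_2$ and $1/\tau_2\le q_2u_2/c$. Subtract the second inequality from the first, and the fourth from the third. By the choice of $R$, we eventually have
$$(q_2-q_1)u_2\ge\frac c{2\tau_2},\qquad(q_2-q_1)u_1\le\frac{3A}{\tau_2}.$$
Thus $u_1\le(6A/c)u_2$. The fourth inequality in (14) now gives
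$$v_1\le q_1u_1+\frac{2A}{\tau_1}\le\frac Ac(6q_1+2q_2)\,u_2.$$
Hence $\Gamma_2(x)=v_1+Rv_2=o(u_2)$, which contradicts (13). The claim is proved.

*Step 4: Reaching the target sets.* We verify the hypothesis of Proposition 3.3 for the open subsets
$$\{e_1<c\},\qquad\{e_2<c\},\qquad\{\Gamma_1<1/m\},\quad m\ge1, \tag{15}$$
of $U$.

Let $g\in\mathcal A$ and $N$ be given, and let $t$ be the largest parameter of a wall of type 2 in $g$. For large $T$, property (W2) allows us to apply Proposition 3.2 to $\Gamma_1$ and $\beta_1$. Alternative (a) cannot occur, since all the walls vanish at $z$. Taking $\eta$ small, we obtain an arbitrarily small extension $g'\in\mathcal A$ by walls of type 1 such that
$$\Gamma_1(\bar x(g'))\le T^{-1}\max_B\beta_1. \tag{16}$$
This takes care of the sets $\{\Gamma_1<1/m\}$.

Suppose that $e_2(x_k(g'))\ge c$ for all $k\ge N$. At a step $k\ge N$, the number $b_2$ can increase only if $\hat x_k$ satisfies (13). By Step 3, along the whole orbit we then have
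$$b_2\le B':=B_t+\lambda_0+\dots+\lambda_N+\Lambda,$$
where $\Lambda=0$ for (P) and $\Lambda=\sup_k\lambda_k$ for (M). The number $B'$ depends on neither $T$ nor $g'$. By (12), $\beta_2(\bar x(g'))\ge c/B'$.

For large $T$, this is incompatible with (16), by (W1) and the compactness of $B\cap C$. Hence, for large $T$, some $x_k(g')$ with $k\ge N$ lies in $\{e_2<c\}$. The set $\{e_1<c\}$ is treated symmetrically.

*Step 5: Conclusion.* By Proposition 3.3, there is a sum $g_\infty$ whose orbit $\{x_k\}$ visits each of the sets (15) infinitely often. This orbit stays within distance $\rho$ of $z$, and it satisfies (11) and (12) with a nondecreasing sequence $\kappa_k\le r/2$.

Suppose that $x_k\to p$. Then $\Gamma_1(p)=0$, so $p\in\partial C$ and $h(p)\ge r$. In case (I), $p$ lies in the relative interior of $F$.

For $s>0$, let $S_i(s)$ multiply the $i$-th row and the $i$-th column by $s$ in case (I), and the $i$-th component by $s$ in case (II). Write $H_k:=h-\kappa_k$, extended by homogeneity if the trace is fixed, and let $H:=\lim H_k$. By (11),
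$$(s-1)\,e_i(x_k)\le H_k(S_i(s)x_k)-H_k(x_k).$$
Since $f$ is continuous on $C$, the right-hand side tends to $\chi_i(s)-\chi_i(1)$, where $\chi_i(s):=H(S_i(s)p)$.

The function $\chi_i$ is differentiable at $1$. In case (II), this is differentiability along a segment. In case (I), the convex function $f|_F$ is differentiable along segments, and therefore differentiable on the relative interior of $F$ [20, Theorem 25.2].

Letting $s\downarrow1$ and $s\uparrow1$, we conclude that $e_i(x_k)\to\chi_i'(1)$. Each of these two limits is at most $c$, because the orbit visits the sets (15) infinitely often. On the other hand, (11) and (12) show that their sum is at least $h(p)-r/2\ge r/2>2c$.

This contradiction shows that $\{x_k\}$ does not converge. Proposition 3.4 completes the proof. $\square$

**Corollary 5.3** (Classification of conic domains)**.** *Let $f$ be boundary regular.*

(i) *Let $C$ be a finite product of half-lines, Lorentz cones, and cones of real or complex positive semidefinite matrices of order at least three. Then $f$ has the convergence property if and only if there is no matrix factor and at most one Lorentz factor.*

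(ii) *Let $C=K\times K$, where $K$ is a closed convex cone. Then $f$ has the convergence property if and only if $K$ is polyhedral.*

*In both parts, if $f$ does not have the convergence property, then it has the divergence property.*

*Proof.* Combine Theorems 5.1 and 5.2. $\square$

## 6 A Legendre function with the convergence property

On the semidefinite cone of order at least three, every barrier and every boundary regular function has the divergence property. Nevertheless, no domain rules out all Legendre functions.

In this section, $C\ne X$ is any closed convex set with nonempty interior $U$. The following construction is a variant of the universal barrier of [18].

**Lemma 6.1.** *There is a concave $C^\infty$ function $\delta:U\to(0,1]$ which tends to zero at every point of $\partial C$.*

*Proof.* We may assume that $0\in U$. Let $\mu$ be the normalized Lebesgue measure on the compact polar set $C^\circ$, relative to its affine hull. Put
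$$\delta(x):=\Big(1+\int(1-\langle\xi,x\rangle)^{-n-1}\,d\mu(\xi)\Big)^{-1/(n+1)}.$$
This function is smooth on $U$. It is concave by Minkowski's inequality for a negative exponent.

Let $p\in\partial C$, and take $\xi_0\in C^\circ$ with $\langle\xi_0,p\rangle=1$. For $0<t<1$, the set $\xi_0+t(C^\circ-\xi_0)$ has measure at least $t^n$, and $0\le1-\langle\xi,p\rangle=O(t)$ on it. Hence the integral is infinite at $p$. Fatou's lemma now shows that $\delta(x)\to0$ as $x\to p$. $\square$

**Theorem 6.2** (Convergence on an arbitrary domain)**.** *Let $\delta$ be as in Lemma 6.1. Define*
$$f(x):=\exp\big((3-\log\delta(x))(1+|x|^2)\big)\quad\text{for }x\in U,$$
*and $f:=+\infty$ elsewhere. Then $f$ is a cofinite Legendre function with the convergence property. Moreover, if an objective has a minimizer, then each of its proximal or mirror sequences converges to a minimizer. If there are minimizers but none lies in $U$, then the limit is the minimizer of least norm.*

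*Proof.* Put $b:=3-\log\delta\ge3$ and $q:=1+|\cdot|^2$. Along a line with unit speed, the concavity of $\delta$ gives $b''\ge(b')^2$. Therefore
$$(bq)''\ge q(b')^2+2b'q'+2b\ge2b-(q')^2/q\ge2.$$
So $f$ is strictly convex on $U$. It tends to infinity at $\partial C$, and $f\ge\exp(3q)$. Hence $f$ is Legendre and cofinite.

Since $\delta$ is concave and positive, $\langle\nabla b(x),z-x\rangle\le1$ for all $x\in U$ and $z\in C$. It follows that
$$\ell_x(z)\le f(x)\big(2+|x|^2-2b(x)\langle x,x-z\rangle\big).$$
If $z$ is a minimizer, then Proposition 2.3(ii) and the inequality $f\ge1$ give
$$2b(x_k)\langle x_k,x_k-z\rangle\le2+|x_k|^2+|\ell_{x_0}(z)|. \tag{17}$$
As $b\ge3$, this shows that $\{x_k\}$ is bounded.

If some minimizer lies in $U$, we apply Proposition 2.3(iii). Otherwise every cluster point $p$ is a minimizer on $\partial C$, and $b(x_k)\to\infty$. By (17), $\langle p,p-z\rangle\le0$ for every minimizer $z$. Thus $p$ is the unique minimizer of least norm.

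Finally, an objective which has a bounded proximal or mirror sequence has a minimizer, by Proposition 2.3(i). Hence $f$ has the convergence property. $\square$

**Remark 6.3.** Extend $\delta$ by zero to $\partial C$. Then $|\cdot|^2-\sqrt\delta$ is a boundary regular Legendre function with domain $C$. Thus Corollary 5.3(ii) is not vacuous for any cone $K$ with nonempty interior. $\diamondsuit$

## 7 Examples

Most Legendre functions used in practice are generated by a function of one variable. For these, the preceding results give a complete answer on orthants and on semidefinite cones.

**Proposition 7.1** (Separable and trace functions)**.** *Let $\psi$ be a Legendre function on $\mathbb R$ with $\operatorname{int}\operatorname{dom}\psi=(0,\infty)$, and let $d\ge2$.*

(i) *The function $\sum_{i=1}^d\psi(x_i)$ has the convergence property if and only if $\psi(0)<\infty$.*

(ii) *The function $\operatorname{tr}\psi(x)$ on the real symmetric or complex Hermitian matrices of order $d$ has the convergence property if and only if $d=2$ and $\psi(0)<\infty$.*

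*In all the other cases, these functions have the divergence property.*

*Proof.* Both functions are Legendre (see [3, 15]). If $\psi(0)=\infty$, apply Theorem 4.1 to the vectors, or diagonal matrices,
$$p=(1,\dots,1,0),\qquad v=(\tfrac12,0,\dots,0),\qquad e=(1,\dots,1).$$
On $\Pi$ we have $\langle\nabla f(x),v\rangle=\psi'(x_1)/2$, which is bounded near $p$.

If $\psi(0)<\infty$, then both functions are continuous on $C$. Every open segment in $C$ lies in the relative interior of a face. There $f$ is, up to a constant, a function of the same kind and of possibly smaller order. Hence $f$ is boundary regular, and Corollary 5.3 applies. $\square$

Table 1 lists the standard examples. Its first two rows are classical. For density matrices, that is, positive semidefinite matrices of trace one, the case $d=2$ follows from Corollary 4.2, because the domain is then a ball.

| Function | Domain | Convergence property |
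|---|---|---|
| Boltzmann–Shannon, $\sum(x_i\log x_i-x_i)$ | $\mathbb R^d_+$ | for all $d$ |
| Fermi–Dirac, $\sum(x_i\log x_i+(1-x_i)\log(1-x_i))$ | $[0,1]^d$ | for all $d$ |
| Burg, $-\sum\log x_i$ | $\mathbb R^d_+$ | only for $d=1$ |
| $-\log\det x$ | semidefinite cone of order $d$ | only for $d=1$ |
| von Neumann, $\operatorname{tr}(x\log x-x)$ | semidefinite cone of order $d$ | only for $d\le2$ |
| von Neumann | density matrices of order $d\ge2$ | only for $d=2$ |

Table 1: The convergence property for the standard Legendre functions

**Example 7.2** (Two explicit iterations)**.** The Burg and von Neumann entropies are strongly convex on bounded sets, so Definition 2.4(b) applies to them. Consider the Burg iteration [2] in two variables,
$$x_{k+1,i}=\frac{x_{k,i}}{1+x_{k,i}\,\partial_ig(x_k)},\qquad i=1,2,$$
and the matrix exponentiated gradient iteration [21] on density matrices of order three,
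$$x_{k+1}=\frac{\exp(\log x_k-\nabla g(x_k))}{\operatorname{tr}\exp(\log x_k-\nabla g(x_k))}.$$
For each of them, there are a convex $C^\infty$ objective $g$, with $f-g$ convex, and an initial point for which the iterates are bounded and do not converge.

**Example 7.3** (A convergent choice for matrices)**.** On the positive definite matrices, $\delta(x)=(1+\operatorname{tr}x^{-1})^{-1}$ is smooth and concave, and it tends to zero at the boundary. Hence Theorem 6.2 applies, in every order, to
$$f(x)=\exp\Big(\big(3+\log(1+\operatorname{tr}x^{-1})\big)\big(1+\operatorname{tr}x^2\big)\Big).$$

**Remark 7.4** (Scope of the results)**.** Our divergent examples have objectives which vanish to infinite order at the cluster points of the orbit. They do not decide what happens for analytic or semialgebraic objectives. Nor do we give a criterion which covers all Legendre functions on all convex domains. $\diamondsuit$
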